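\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{Nearly Instance-Optimal Inference on Welfare and Value Functionals without a Regular Level Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask how short a confidence interval for a functional of the conditional average treatment effect (CATE) can be at a given CATE, when it must be valid over a H\"older ball and nothing is assumed about the zero level set. The setting has bounded noisy outcomes, strict overlap, a covariate density bounded above and below, and a known ball of smoothness $s>d/2$. For every integral functional with a known bounded integrand, and at every CATE, the shortest expected length is given by a modulus of continuity over \emph{random} perturbations. Apart from size and smoothness, these are constrained only through two pointwise moments, of orders $1$ and $2+d/(2s)$. The result holds up to logarithmic factors in length and sample size, an additive $1/n$, and an arbitrarily small change in the radius of the ball. One interval, built from a linear and a quadratic statistic, attains the bound at all CATEs of smoothness $2s$. For optimal welfare, no interval does so uniformly at any lower smoothness. We evaluate the modulus for optimal welfare at every CATE in the interior of the ball, and for the treated share at several classes of singular level sets. For example, if $s\ge2$ and the CATE is the product of two centered covariates, the optimal rate for the share is $n^{-2s/(4s+d+2)}$ up to logarithms, in place of the regular rate $n^{-s/(2s+1)}$.
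\end{abstract}

\section{Introduction}

This paper studies confidence intervals for welfare and value functionals of the first-best treatment rule when the boundary of the treated region is unrestricted.

We observe a random sample of outcomes $Y_i$, binary treatments $D_i$ and covariates $X_i\in\cX=[0,1]^d$. Write $\mu_0(x,a):=\E[Y_i\mid X_i=x,D_i=a]$. Under unconfoundedness the CATE equals $h_0(x):=\mu_0(x,1)-\mu_0(x,0)$. For a known target density $f$ and a known weight $v_0$, Chen, Chen and Gao (2025, henceforth CCG) consider
\[
W(h_0):=\int[h_0(x)]_+f(x)\,dx,\qquad V(h_0):=\int\ind\{h_0(x)\ge0\}v_0(x)f(x)\,dx .
\]
The first is the welfare gain from the best rule. The second is a value functional, and equals the treated share when $v_0\equiv1$. CCG obtain normal limits at rate $n^{-1/2}$ for $W$ and at the one-dimensional rate $n^{-s/(2s+1)}$ for $V$, where $s$ is the H\"older smoothness.

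Both results assume that $\nabla h_0$ is bounded away from zero on $\{h_0=0\}$. This excludes a treatment with no effect on some subpopulation, a CATE that touches zero without crossing it, and a pure interaction of two covariates. The assumption also concerns the function that the experiment is meant to learn about. We therefore require coverage over a whole H\"older ball, and call such intervals \emph{honest}. The worst-case length of an honest interval says little, since at $h_0\equiv0$ an interval for the share cannot shrink at all. The informative question is how short an honest interval can be \emph{at each given $h_0$}, and whether one interval can be that short without knowing $h_0$.

We answer this for all functionals $\Phi(h)=\int\varphi(h(x),x)\,dx$ with known, bounded and measurable $\varphi$. The model has bounded noisy outcomes, $s>d/2$, and an unknown propensity score and covariate density that are bounded but need not be smooth. The informal summary below ignores logarithmic factors in length and sample size, terms of order $1/n$, and an arbitrarily small change in the radius of the ball.

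For the general functional, the shortest expected length at $h_0$ is the largest value of $|\E\Phi(h_0+\nu)-\Phi(h_0)|$ over random functions $\nu$ that keep $h_0+\nu$ in the ball and satisfy
\[
\norm{\nu}_\infty\le n^{-\frac{s}{2s+d}},\qquad \norm{\E\nu}_2\le n^{-1/2},\qquad \big\lVert\E|\nu|^{2+\frac{d}{2s}}\big\rVert_2\le n^{-1}.
\]
The expectations are taken point by point, and the dependence of $\nu$ across points is unrestricted. A single honest interval attains this bound at every $h_0$ of smoothness $2s$, whatever its level set looks like. The number $2s$ cannot be lowered in general.

For the welfare functional, we reduce the bound to an explicit expression at every $h_0$ in the interior of the ball. It depends on how the nearly indifferent types are distributed over small cubes.

For value functionals with nonnegative weight, we give explicit upper and lower bounds at every such $h_0$. The upper one is sharp whenever $h_0$ does not change sign. For real analytic $h_0$, smooth positive weights and sufficiently large $s$, we identify the sharp one in all but one borderline case. In particular, a nondegenerate quadratic saddle on the level set leaves the rate $n^{-s/(2s+1)}$ intact when $d\ge3$ and $s$ is large. When $d=2$ and $s\ge2$, it slows the rate to $n^{-s/(2s+2)}$.

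These are results about statistical limits. We do not obtain sharp constants, and our interval is defined by an optimization problem for which we do not provide an efficient algorithm.

\subsubsection*{Closely Related Literature}

Chen and Gao (2026) show that $n^{-s/(2s+1)}$ is the minimax rate for $V$ when the level set is regular and $s$ is large enough. Regular level sets also underlie Chernozhukov, Fern\'andez-Val and Luo (2018) and Qiao (2021). Munch and Gerds (2026) study the irregularity and estimation of sublevel-set probabilities of the CATE. For $W$, Luedtke and van der Laan (2016) and Whitehouse, Austern and Syrgkanis (2025) allow ties between treatments under conditions on the first-stage estimator. To our knowledge, none of these papers determines the shortest honest interval at a given CATE.

For \emph{linear} functionals, optimal intervals are governed by a modulus of continuity over deterministic perturbations (Donoho and Liu, 1991; Donoho, 1994; Cai and Low, 2004). Our benchmark is the one used by Cai, Low and Xia (2013) and Armstrong and Koles\'ar (2018). We extend its characterization, at the level of rates, to all integral functionals. The deterministic modulus gives the wrong rate for some of them (Remark \ref{rem:twopoint}). Polyanskiy and Wu (2019) dualize a modulus over mixing distributions for separable functionals of a parameter vector. We also use convex duality. The new difficulty is that smoothness ties neighboring values of $h_0$ together, so that they cannot be randomized independently.

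Other ingredients have classical sources. Quadratic statistics and the exponent $2+d/(2s)$ come from minimax testing in $L^p$ norms (Ingster and Suslina, 2003). The doubling of smoothness is familiar from adaptive confidence balls (Cai and Low, 2006; Robins and van der Vaart, 2006). Proposition \ref{prop:2s} uses the moment matching of Lepski, Nemirovski and Spokoiny (1999). Our main lower bound combines a local scale function in the style of Fefferman and Phong (1978), shifted grids (Hochbaum and Maass, 1985) and hard-core thinning (Mat\'ern, 1960). The statistical use of resolution of singularities follows Watanabe (2009).

\medskip

Section \ref{sec:setup} sets up the model and the modulus. Section \ref{sec:general} treats the general functional. Sections \ref{sec:W} and \ref{sec:V} specialize to welfare and value. Appendix \ref{app} contains the proofs.

\section{Model Setup and a Randomized Modulus}\label{sec:setup}

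\subsection{The Model and the Benchmark}

Let $\ell:=\lceil s\rceil-1$. The H\"older norm $\norm h_{\Lambda^s}$ is the maximum of $\norm{\partial^\gamma h}_\infty$ over $|\gamma|\le\ell$ and of $\sup_{x\ne y}|\partial^\gamma h(x)-\partial^\gamma h(y)|/|x-y|^{s-\ell}$ over $|\gamma|=\ell$. The norm $\norm\cdot_2$ and the inner product $\ip{\cdot,\cdot}$ refer to Lebesgue measure on $\cX$.

\begin{assumption}[Model]\label{as:model}
For known constants $s>d/2$, $K\ge2$ and $L>0$:
\begin{itemize}
\item[(a)] Sampling: $(Y_i,D_i,X_i)_{i=1}^n$ are i.i.d., $|Y_i|\le1$, and $X_i$ has a density $f_0$ on $\cX$ with $1/K\le f_0\le K$.
\item[(b)] Overlap: $p_0(x):=\E[D_i\mid X_i=x]\in[1/K,1-1/K]$.
\item[(c)] Smoothness: $\norm{\mu_0(\cdot,0)}_{\Lambda^s}\le K$ and $\norm{h_0}_{\Lambda^s}\le L$.
\end{itemize}
\end{assumption}

\begin{assumption}[Functional]\label{as:fun}
$\Phi(h)=\int_\cX\varphi(h(x),x)\,dx$, where $\varphi$ is known, Borel measurable, and bounded on bounded sets.
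\end{assumption}

Both assumptions are maintained throughout. Assumption \ref{as:fun} covers $W$ and $V$ for bounded $f$ and $v_0$. Let $\cP(L)$ be the set of laws satisfying Assumption \ref{as:model}, and let $h_P$ be the CATE under $P$. We call $P_0$ \emph{noisy} if $\sigma^2(x):=\mathrm{Var}(Y_i\mid X_i=x,D_i=1)\ge\underline\sigma^2>0$. This is needed only for lower bounds.

Fix $\alpha\in(0,1/2)$. An interval $\CI$ is honest over $\cP(L)$ if $P(\Phi(h_P)\in\CI)\ge1-\alpha$ for all $P\in\cP(L)$. The benchmark at a law $P_0$ with CATE $h_0$ is
\[
\cL_n(P_0;L):=\inf\big\{\E_{P_0}|\CI|:\ \CI\text{ is honest over }\cP(L)\big\}.
\]
The interval in this infimum may be tailored to $P_0$.

For nonincreasing sequences, write $a_n\preceq b_n$ if there is a $C$ such that, for all large $n$,
\[
a_n\le(\log n)^C\big(b_{\lfloor n/(\log n)^C\rfloor}+1/n\big).
\]
Write $a_n\simeq b_n$ if this holds in both directions. For $0\le\rho<1$, the relation $a_n\simeq n^{-\rho}$ means equality up to powers of $\log n$.

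\subsection{The Modulus and Its Dual}

Put
\[
\kappa:=2+\frac d{2s},\qquad \delta_m:=m^{-\frac s{2s+d}},\qquad \Delta(\nu):=\Phi(h_0+\nu)-\Phi(h_0).
\]
A random function $\nu$ with finitely many realizations is \emph{admissible} at $(m,L)$ if every realization satisfies
\begin{equation}\label{eq:hard}
\norm{h_0+\nu}_{\Lambda^s}\le L,\qquad\norm\nu_\infty\le\delta_m,
\end{equation}
and the functions $x\mapsto\E\nu(x)$ and $x\mapsto\E|\nu(x)|^\kappa$ satisfy
\begin{equation}\label{eq:soft}
\norm{\E\nu}_2\le m^{-1/2},\qquad\norm{\E|\nu|^\kappa}_2\le m^{-1}.
\end{equation}
The randomized modulus is
\[
\omega_m(h_0;L):=\sup\big\{|\E\Delta(\nu)|:\ \nu\text{ is admissible at }(m,L)\big\}.
\]
It is nonincreasing in $m$. The next lemma shows that it controls the cost of linearizing $\Phi$.

\begin{lem}[Linearization]\label{lem:dual}
Let $\norm{h_0}_{\Lambda^s}\le L<L'$ and $\omega:=\omega_m(h_0;L')$. There are $g,k\in L^2$, with $k\ge0$ and $\norm g_2/\sqrt m+\norm k_2/m\le C\omega$, such that
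\[
|\Delta(\nu)-\ip{g,\nu}|\le\int k|\nu|^\kappa+C\omega\qquad\text{for every $\nu$ satisfying \eqref{eq:hard}}.
\]
The constant $C$ depends only on $L$ and $L'$.
\end{lem}

Here $g$ takes the place of the sieve Riesz representer in CCG, and $k$ marks the regions in which linearization fails. No derivative of $\Phi$ has to exist.

\section{Inference on the General Functional}\label{sec:general}

\subsection{A Lower Bound at Every CATE}

\begin{thm}\label{thm:lower}
Let $P_0\in\cP(L)$ be noisy and let $L'>L$. For all $n\ge n_0$,
\[
\cL_n(P_0;L')\ \ge\ \frac c{\log n}\,\omega_{n\log^2n}(h_0;L).
\]
The constants $c>0$ and $n_0$ depend only on $(s,d,K,L,L',\alpha,\underline\sigma)$.
\end{thm}

An admissible $\nu$ is usually easy to detect. For example, it may be a constant much larger than $n^{-1/2}$ multiplied by one random sign. The proof cuts $\nu$ into bumps and redraws them almost independently. Cutting changes $\Phi$, and since $\varphi$ may be discontinuous, a pointwise bound on the change is too crude. We instead use a random cutoff $\chi$ whose value $\chi(x)$ has the same law at every $x$. On average, such a cutoff acts on $\Phi$ like multiplication of $\nu$ by a random constant. The error from cutting is then a small fraction of the modulus itself.

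\subsection{An Interval That Attains the Bound}

Split the sample into three folds of size $\lfloor n/3\rfloor$. Let $\Pi_j$ be the $L^2$ projection onto piecewise polynomials of degree less than $2s$ on the dyadic cubes of side $2^{-j}$, and let $\Psi_j:=\Pi_j-\Pi_{j-1}$. Choose $J$ and $j_0$ with $2^{-Jd}\asymp(\log n)^2/n$ and $2^{-j_0}\asymp n^{-1/(4s+d)}$. In fold $i$, regress $Y$ on the range of $\Pi_J$ separately in each arm, and let $\hat h_i$ be the difference of the two fits. Fix a reference function $h^\circ$ with $\norm{h^\circ}_{\Lambda^s}\le L$. The default is $h^\circ=0$.

The first fold gives the pilot set
\[
\hat\Theta:=\Big\{h:\ \norm h_{\Lambda^s}\le L,\ \ \norm{\Pi_j(h-\hat h_1)}_\infty\le C_1\sqrt{2^{jd}\log n/n}\ \text{ for }j_0\le j\le2j_0\Big\}.
\]
Let $\hat a_j:=\sup_{h\in\hat\Theta}\norm{\Psi_j(h-h^\circ)}_\infty$. With sums over $j_0<j\le2j_0$, define
\[
T_k(h,h'):=\sum_j\hat a_j^{\kappa-2}\int k\,\Psi_j(h-h^\circ)\,\Psi_j(h'-h^\circ),\qquad
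\hat\tau:=\sum_j\hat a_j^{\kappa-2}\Big(\frac{2^{jd/2}}n+\frac{\hat a_j}{\sqrt n}\Big).
\]
For $z\in\R$ and $g,k\in L^2$ with $k\ge0$, define the bias bound
\[
\hat\beta(z,g,k):=\sup_{h\in\hat\Theta}\big[\,|\Phi(h)-z-\ip{g,h}|-T_k(h,h)\big]_+ .
\]
Choose $(z,g,k)$ to minimize, to within $1/n$,\footnote{The criterion is continuous in $(z,g,k)$, so the choice can be made from a fixed countable dense set. The suprema over $\hat\Theta$ are universally measurable functions of $\hat h_1$.}
\begin{equation}\label{eq:crit}
\hat\beta(z,g,k)+\frac{\norm g_2}{\sqrt n}+\frac{\log^2n}n\norm k_2 ,
\end{equation}
and form the interval
\begin{equation}\label{eq:CI}
z+\ip{g,\hat h_2}\ \pm\ \Big[\hat\beta(z,g,k)+T_k(\hat h_2,\hat h_3)+C_2\Big(\frac{\norm g_2}{\sqrt n}+\hat\tau\norm k_2\Big)\Big]_+ .
\end{equation}
Form a second interval in the same way, with the minimization restricted to $k=0$. Let $\bar\varphi:=\sup_{|t|\le L,\,x}|\varphi(t,x)|$. Our interval $\CI_n$ is the intersection of these two intervals and $[-\bar\varphi,\bar\varphi]$. If a regression is singular or $\hat\Theta$ is empty, we report $[-\bar\varphi,\bar\varphi]$. The constants $C_1$ and $C_2$ depend only on $(s,d,K,L,\alpha)$.

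\begin{thm}\label{thm:upper}
Let $L'>L$ and $M>0$. There are $C$ and $n_0$, depending only on $(s,d,K,L,L',M,\alpha,\bar\varphi)$, such that the following hold for $n\ge n_0$.
\begin{itemize}
\item[(a)] $\CI_n$ is honest over $\cP(L)$.
\item[(b)] If $P_0\in\cP(L)$ and $\norm{h_0-h^\circ}_{\Lambda^{2s}}\le M$, then $\E_{P_0}|\CI_n|\le C\omega_{n/\log^4n}(h_0;L')+C/n$.
\item[(c)] For every $P_0\in\cP(L)$,
\[
\E_{P_0}|\CI_n|\le C\inf_{g\in L^2}\Big\{\frac{\norm g_2}{\sqrt n}+\sup_\nu|\Delta(\nu)-\ip{g,\nu}|\Big\}+\frac Cn,
\]
where the supremum is over $\norm{h_0+\nu}_{\Lambda^s}\le L$ and $\norm\nu_\infty\le C\delta_{n/\log n}$.
\end{itemize}
\end{thm}

Part (c) needs no extra smoothness. For instance, suppose $\int\ind\{|h_0|\le t\}f\le Ct$. For $W$ and $g=\ind\{h_0>0\}f$, the remainder is $O(\delta_{n/\log n}^2)=o(n^{-1/2})$. The length is then $O(n^{-1/2})$, as in CCG.

\begin{cor}\label{cor:main}
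Let $P_0\in\cP(L)$ be noisy and let $L'>L$.
\begin{itemize}
\item[(a)] If $\norm{h_0}_{\Lambda^s}\le L_0<L$, then $\omega_n(h_0;L_0)\preceq\cL_n(P_0;L)\preceq\omega_n(h_0;L')$.
\item[(b)] If $\norm{h_0}_{\Lambda^{2s}}\le M$, the interval with $h^\circ=0$ satisfies, for $n\ge n_0$,
\[
\E_{P_0}|\CI_n|\le C\log n\cdot\cL_{\lfloor n/\log^6n\rfloor}(P_0;L')+C/n .
\]
Here $C$ and $n_0$ depend on $P_0$ only through $M$ and $\underline\sigma$.
\end{itemize}
\end{cor}

Part (a) follows from the two theorems with $h^\circ=h_0$. Part (b) follows by applying them at a radius between $L$ and $L'$.

\subsection{The Smoothness $2s$ Cannot Be Lowered}

\begin{prop}\label{prop:2s}
Let $\Phi=W$ with $f\equiv1$, and let $s\le t<2s$ and $M>0$. Let $\cP_t$ consist of the laws in $\cP(L)$ with $\norm{h_P}_{\Lambda^t}\le M$ and $\sigma^2\ge1/2$. For every $L'\ge L$, and every sequence of intervals that are honest over $\cP(L)$,
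\[
\sup_{P\in\cP_t}\cL_n(P;L')\le n^{-\frac{2s}{4s+d}+o(1)},\qquad\sup_{P\in\cP_t}\E_P|\CI|\ge n^{-\frac t{2t+d}-o(1)}.
\]
\end{prop}

Since $t/(2t+d)<2s/(4s+d)$, every honest interval misses the benchmark by a power of $n$ somewhere in $\cP_t$.

\section{Inference on the Welfare Functional}\label{sec:W}

In this section and the next, $P_0\in\cP(L)$ is a fixed noisy law with $\norm{h_0}_{\Lambda^s}<L$. We write $\cL_n:=\cL_n(P_0;L)$, and constants may depend on $P_0$. Let $w:=f$ for the welfare functional and $w:=v_0f$ for the value functional. We assume that $w$ is bounded and nonnegative.

For a dyadic cube $Q\subset\cX$ of side $r$, the mass of nearly indifferent types in $Q$ is
\[
v_Q:=\int_Q\ind\{|h_0(x)|\le r^s\}w(x)\,dx .
\]
For $i=1,2$, and with $Q$ ranging over the cubes of side $r$, let
\[
S_i(r,n):=\max\Big\{\sum_Q\pi_Qv_Q:\ 0\le\pi_Q\le1,\ \Big(\sum_Q\pi_Q^i\Big)^{1/i}\le\frac1{nr^{2s+d}}\Big\}.
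\]
One may read $\pi_Q$ as the probability that the CATE is perturbed on $Q$. The budget with $i=1$ applies to perturbations of a fixed sign. The larger budget with $i=2$ applies to perturbations with mean zero. With suprema over dyadic $r\le n^{-1/(2s+d)}$, put
\[
A_n:=\sup_rS_1(r,n),\qquad B_n:=\sup_rS_2(r,n),\qquad G_n:=\sup_rr^sS_2(r,n).
\]

\begin{thm}\label{thm:W}
For the welfare functional, $\cL_n\simeq n^{-1/2}\int\ind\{h_0>0\}f+G_n$.
\end{thm}

At $h_0\equiv0$ this gives $n^{-2s/(4s+d)}$. Suppose instead that $\int\ind\{|h_0|\le t\}f\le Ct^\lambda$ for some $\lambda\in(0,1]$. Then $\sum v_Q\le Cr^{s\lambda}$ and $\sum v_Q^2\le Cr^{d+s\lambda}$, so the Cauchy--Schwarz inequality gives
\[
G_n\le Cn^{-\frac{2s(1+\lambda)}{4s+d+s\lambda}}.
\]
The parametric rate is thus available, up to logarithms, once $3s\lambda\ge d$. The usual sup-norm bound $\delta_n^{1+\lambda}$ on the remainder requires $2s\lambda\ge d$.

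Every upper bound in this section and the next is proved by bounding $\omega$. It is therefore attained by the default interval whenever $h_0$ has smoothness $2s$.

\section{Inference on the Value Functional}\label{sec:V}

\subsection{General Level Sets}

If $h_0$ is real analytic on a neighborhood of $\cX$ and changes sign on $\cX$, its margin exponent
\[
\lambda:=\lim_{t\downarrow0}\frac{\log\mathrm{Leb}\{x\in\cX:|h_0(x)|\le t\}}{\log t}
\]
exists and lies in $(0,1]$, by Lemma \ref{lem:analytic} below.

\begin{thm}\label{thm:V}
For the value functional:
\begin{itemize}
\item[(a)] $A_n\preceq\cL_n\preceq B_n$.
\item[(b)] If $h_0$ does not change sign, then $\cL_n\simeq B_n$.
\end{itemize}
Suppose next that $h_0$ is real analytic on a neighborhood of $\cX$ and changes sign on $\cX$, and that $w$ is $C^\infty$ and positive. There is a finite $s_0$, depending on $h_0$, such that for $s>s_0$:
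\begin{itemize}
\item[(c)] If $\lambda<1$, then $\cL_n\simeq B_n$.
\item[(d)] If $t\mapsto\int\ind\{h_0+t\ge0\}\psi w$ is differentiable at $0$ for every $\psi\in C^\infty$, then $\cL_n\simeq A_n$.
\end{itemize}
\end{thm}

The remaining analytic case has $\lambda=1$ without differentiability. Corollary \ref{cor:main} still applies there, but we have no general closed form for the modulus. The next result covers its leading examples.

\subsection{Rates at Critical Points}

\begin{cor}\label{cor:hom}
Let $h_0(x)=H(x_1-\frac12,\dots,x_e-\frac12)$, where $e\le d$ and $H\not\equiv0$ is a homogeneous polynomial of degree $p$, with $2\le p\le s$. Suppose that $\nabla H\ne0$ at every nonzero real root of $H$, and that $w$ is $C^\infty$ and positive.
\begin{itemize}
\item[(a)] If $e\le p$, then $\cL_n\simeq n^{-\frac ep\cdot\frac{2s}{4s+d+e}}$.
\item[(b)] If $e>p$, $H$ changes sign and $s>s_0$, then $\cL_n\simeq n^{-\min\{\frac s{2s+1},\,\frac{s+e-p}{2s+e}\}}$.
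\end{itemize}
\end{cor}

The table lists some cases, in the centered coordinates $y=x-\frac12$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
CATE & Restriction besides $s>d/2$ & Exponent of $1/n$\\
\hline
$y_1^2$ & $s\ge2$ & $s/(4s+d+1)$\\
$y_1^3$ & $s\ge3$ & $2s/\{3(4s+d+1)\}$\\
$y_1y_2$ & $s\ge2$ & $2s/(4s+d+2)$\\
$y_1^2+y_2^2-y_3^2$ & $s>s_0$ & $s/(2s+1)$\\
$y_1^3+y_2^3+y_3^3+y_4^3$ & $s\ge3$, $s>s_0$ & $(s+1)/(2s+4)$\\
\hline
\end{tabular}
\end{center}

In the first three rows the exponent deteriorates with $d$, even though the additional covariates do not enter the CATE. An honest interval has to allow for small effects of those covariates along the singular set.

\begin{Remark}\label{rem:twopoint}
By \eqref{eq:upA} below, the modulus over deterministic perturbations is $\preceq A_n$. For $h_0=y_1y_2$, the bounds \eqref{eq:masses} give $A_n\preceq n^{-s/(2s+2)}$. When $d\ge3$, this is smaller than $\cL_n$ by a power of $n$. Randomization in the modulus is therefore necessary.
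\end{Remark}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica}, 86.
\item Atiyah, M. F. (1970). Resolution of singularities and division of distributions. \emph{Communications on Pure and Applied Mathematics}, 23.
\item Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. \emph{Annals of Statistics}, 32.
\item Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. \emph{Annals of Statistics}, 34.
\item Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Annals of Statistics}, 41.
\item Chen, X., Chen, Z. and Gao, W. Y. (2025). Inference on welfare and value functionals under optimal treatment assignment. arXiv:2510.25607.
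\item Chen, X. and Gao, W. Y. (2026). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673, March 2026 version.
\item Chernozhukov, V., Fern\'andez-Val, I. and Luo, Y. (2018). The sorted effects method: discovering heterogeneous effects beyond their averages. \emph{Econometrica}, 86.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19.
\item Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. \emph{Proceedings of the National Academy of Sciences}, 75.
\item Hochbaum, D. S. and Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. \emph{Journal of the ACM}, 32.
\item Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
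\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113.
\item Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics}, 44.
\item Mat\'ern, B. (1960). \emph{Spatial Variation}. Meddelanden fr\aa n Statens Skogsforskningsinstitut, 49.
\item Munch, A. and Gerds, T. A. (2026). Nonparametric inference for sublevel-set probabilities of conditional average treatment effect functions. arXiv:2605.15373.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Qiao, W. (2021). Nonparametric estimation of surface integrals on level sets. \emph{Bernoulli}, 27.
\item Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Annals of Statistics}, 34.
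\item Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.
\item Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\item Whitehouse, J., Austern, M. and Syrgkanis, V. (2025). Inference on optimal policy values and other irregular functionals via smoothing. arXiv preprint.
\end{list}

\appendix
\section{Main Proofs}\label{app}

Constants $c,C$ may change from line to line, and $n$ and $m$ are large. The cube $aQ$ has the same center as $Q$ and $a$ times its side. We often use $s\kappa=2s+d/2$ and $2<\kappa<3$. We also use that $\Delta$ is additive over functions with disjoint supports.

\begin{lem}[Local scale]\label{lem:scale}
Let $\norm\nu_{\Lambda^s}\le2L$, and put $\rho_\nu(y):=\max_{|\gamma|\le\ell}|\partial^\gamma\nu(y)|^{1/(s-|\gamma|)}$. If $Q\subset\cX$ is a cube of side $r\le\rho_\nu(y)$ that contains $y$, then
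\[
\int_Q|\nu|^q\ge cr^{sq+d}\qquad\text{for }q\in\{1,2,\kappa\}.
\]
In particular, $\norm\nu_\infty\le\delta_m$ implies $\rho_\nu\le C\delta_m^{1/s}$.
\end{lem}

\begin{proof}
Take a subcube of side $\eta r$ that contains $y$, and rescale it to unit size. The Taylor polynomial of $\nu$ at $y$ then has a coefficient of size at least $c\eta^\ell r^s$, and the remainder is at most $C\eta^sr^s$. All norms on polynomials of degree at most $\ell$ are equivalent. Since $s>\ell$, a small fixed $\eta$ gives the claim for $q=1$. Jensen's inequality gives the other cases. For the last claim, take $r=\min\{1,\rho_\nu(y)\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:dual}}]
Let $\Theta'$ be the set of functions satisfying \eqref{eq:hard} with radius $L'$. In $L^2\times L^2\times\R$, the convex hull of $\{(\nu,|\nu|^\kappa,\Delta(\nu)):\nu\in\Theta'\}$ is disjoint from the open convex set
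\[
\{(a,b,t):\ \norm a_2<m^{-1/2},\ \norm b_2<m^{-1},\ t>\omega\}.
\]
By the Hahn--Banach theorem, there is a nonzero $(g_+,k_+,\beta)$ with $\beta\ge0$ such that
\[
\beta\Delta(\nu)-\ip{g_+,\nu}-\ip{k_+,|\nu|^\kappa}\le\beta\omega-\norm{g_+}_2/\sqrt m-\norm{k_+}_2/m\qquad\text{on }\Theta'.
\]
Setting $\nu=0$ gives $\norm{g_+}_2/\sqrt m+\norm{k_+}_2/m\le\beta\omega$. Hence $\beta>0$, and we normalize to $\beta=1$. Apply the same argument to $-\Delta$. This gives $(g_-,k_-)$ with the same norm bound such that, on $\Theta'$,
\[
\ip{g_-,\nu}-E(\nu)\le\Delta(\nu)\le\ip{g_+,\nu}+E(\nu),\qquad E(\nu):=\omega+\int(|k_+|+|k_-|)|\nu|^\kappa .
\]
Let $\nu$ satisfy \eqref{eq:hard} with radius $L$, and put $\eta:=\min\{1,(L'-L)/(2L)\}$. Then $-\eta\nu\in\Theta'$. The last display at $-\eta\nu$ gives $\ip{g_+-g_-,\nu}\le2E(\nu)/\eta$. Therefore $|\Delta(\nu)-\ip{g_+,\nu}|\le(1+2/\eta)E(\nu)$.
\end{proof}

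\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Let $m:=n\log^2n$ and $\omega:=\omega_m(h_0;L)$, which we may assume positive. Choose an admissible $\nu$ with $|\E\Delta(\nu)|\ge3\omega/4$. Put $\epsilon:=\min\{1,(L'-L)/2\}$.

\medskip\noindent\emph{Step 1: a smooth scale function.}
Let $\underline r:=m^{-1/(s\kappa)}$. For a large constant $A$, to be fixed in Step 3, define on $\R^d$
\[
R(x):=\max\Big\{\underline r,\ \max_{y\in\cX}\big(A\rho_\nu(y)-|x-y|\big)\Big\}.
\]
The function $R$ is 1-Lipschitz and dominates $A\rho_\nu$ on $\cX$. By Lemma \ref{lem:scale}, $R\le C\delta_m^{1/s}$.

Suppose $R(x)>\underline r$, and let $y$ attain the inner maximum. Then $A\rho_\nu(y)$ is at least $R(x)$ and at least $|x-y|$. So some ball around $x$, with dyadic radius comparable to $A\rho_\nu(y)$, contains a cube in $\cX$ of side $\rho_\nu(y)$ that contains $y$. By Lemma \ref{lem:scale}, the average of $|\nu|^\kappa\ind_\cX$ over this ball is at least $cR(x)^{s\kappa}$. Thus $R(x)^{s\kappa}$ is at most $1/m$ plus a constant times the sum of such averages over $O(\log m)$ deterministic radii. Averaging over balls of a fixed radius is a contraction on $L^2$. Taking expectations and using \eqref{eq:soft},
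\begin{equation}\label{eq:ER}
\norm{\E R^{s\kappa}}_{L^2([-1,2]^d)}\le C\log m/m .
\end{equation}

The distance $\mathrm{dist}$ to a closed set is comparable to a function that is $C^\infty$ off the set and whose derivatives of order $i$ are at most $C_i\,\mathrm{dist}^{1-i}$, with constants that do not depend on the set (Stein, 1970, Chapter VI, Theorem 2). Apply this to the epigraph of $R$ in $\R^{d+1}$, and evaluate at $(x,0)$. We obtain a smooth $\tilde R\asymp R$ with $|\partial^\gamma\tilde R|\le C_\gamma R^{1-|\gamma|}$. These constants do not depend on $A$.

\medskip\noindent\emph{Step 2: a cutoff with the same law at every point.}
Fix a smooth 1-periodic $\psi:\R\to[0,1]$ that vanishes near the integers and equals $1$ on a fraction at least $(4/5)^{1/(2d+1)}$ of each period. Let $U_0,U_1,\dots,U_d,U_1',\dots,U_d'$ be independent uniform variables on $[0,1]$, independent of $\nu$. Let $\bar r=C\delta_m^{1/s}$ be a deterministic upper bound on $2\tilde R$. Choose $b=C\bar r$ so large that $\psi$ vanishes within $20\bar r/b$ of the integers. Put $\vartheta(x):=U_0-\log_2\tilde R(x)$ and
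\[
\chi(x):=\psi(\vartheta(x))\prod_{i=1}^d\psi\big(2^{\lfloor\vartheta(x)\rfloor}x_i+U_i\big)\prod_{i=1}^d\psi\big(x_i/b+U_i'\big).
\]
For each $x$, conditionally on $\nu$, the variable $\chi(x)$ has the law of a product $\zeta$ of $2d+1$ independent copies of $\psi(U_0)$. Take $\zeta$ independent of $\nu$. Since $\Phi$ is an integral of pointwise terms, Fubini's theorem gives
\[
\E\Delta(\chi\nu)=\E\Delta(\zeta\nu).
\]
For every $t\in[0,1]$ the random function $t\nu$ is admissible, so $|\E\Delta(t\nu)|\le\omega$. Also $\zeta=1$ with probability at least $4/5$. Hence
\[
|\E\Delta(\chi\nu)|\ge\tfrac45\cdot\tfrac34\,\omega-\tfrac15\,\omega=\tfrac25\,\omega .
\]
Fix a value of $U'$ for which the conditional expectation is at least this large in absolute value. From now on, expectations are conditional on it. Then $\E[\chi(x)\mid\nu]$ is a nonrandom number in $[0,1]$, and so
\begin{equation}\label{eq:cut}
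|\E\Delta(\chi\nu)|\ge2\omega/5,\qquad\norm{\E\chi\nu}_2\le m^{-1/2}.
\end{equation}
We call the cells of side $b$ on which $\lfloor x/b+U'\rfloor$ is constant \emph{blocks}. The cutoff vanishes within $20\bar r$ of their boundaries.

\medskip\noindent\emph{Step 3: decomposition into bumps.}
For the dyadic cube $Q=2^{-j}(z+[0,1]^d)$, of side $r=2^{-j}$, let
\[
\chi_Q:=\chi\cdot\ind\{\lfloor\vartheta\rfloor=j,\ \lfloor2^jx+U\rfloor=z\},\qquad u_Q:=\chi_Q\nu ,
\]
where $U=(U_1,\dots,U_d)$. The $u_Q$ have disjoint supports and sum to $\chi\nu$. Only the $O(\log m)$ sides with $c\underline r\le r\le\bar r$ occur. Because $\psi$ vanishes near the integers, $\chi_Q$ is smooth. It is supported in $3Q$ and satisfies $|\partial^\gamma\chi_Q|\le C_\gamma r^{-|\gamma|}$, and $R\asymp r$ on its support. None of these constants depends on $A$.

Within distance $r$ of that support we have $A\rho_\nu\le R\le Cr$. Hence $|\partial^\gamma\nu|\le\eta r^{s-|\gamma|}$ there for $|\gamma|\le\ell$, with $\eta:=(C/A)^{s-\ell}$. We claim that, for a large enough $A$,
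\begin{equation}\label{eq:bump}
|\partial^\gamma u_Q|\le\tfrac\epsilon2r^{s-|\gamma|}\quad(|\gamma|\le\ell),\qquad\norm{h_0+u_Q}_{\Lambda^s}\le L+\epsilon .
\end{equation}
The first bound follows from the Leibniz rule. It controls the sup norms in the second bound, and the H\"older quotient when $|x-y|\ge r$. Now let $|x-y|<r$, with one of the two points in the support of $\chi_Q$, and let $|\gamma|=\ell$. Write $[F]:=F(x)-F(y)$. Then $[\partial^\gamma(h_0+u_Q)]$ equals
\[
(1-\chi_Q(x))[\partial^\gamma h_0]+\chi_Q(x)[\partial^\gamma(h_0+\nu)]+[\chi_Q]\,\partial^\gamma\nu(y)+\sum_{\gamma'<\gamma}\binom\gamma{\gamma'}[\partial^{\gamma-\gamma'}\chi_Q\,\partial^{\gamma'}\nu].
\]
The first two terms together are at most $L|x-y|^{s-\ell}$ in absolute value. By the mean value theorem, the others are at most $C\eta r^{s-\ell-1}|x-y|\le C\eta|x-y|^{s-\ell}$. This proves \eqref{eq:bump}.

Let $\pi_Q:=\Pr(u_Q\ne0)$. If $u_Q\ne0$, then $R\ge cr$ on a ball of radius $cr$ inside $5Q$. Therefore $\pi_Q\le Cr^{-s\kappa-d}\int_{5Q}\E R^{s\kappa}$. By the Cauchy--Schwarz inequality and \eqref{eq:ER}, for each $r$,
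\begin{equation}\label{eq:piQ}
r^{2s+d}\Big(\sum_{Q\text{ of side }r}\pi_Q^2\Big)^{1/2}\le C\log m/m .
\end{equation}

\medskip\noindent\emph{Step 4: redrawing the bumps.}
Order the cubes with $\pi_Q>0$ by decreasing side, breaking ties arbitrarily. Write $Q'\prec Q$ if $Q'$ comes earlier and $5Q'\cap5Q\ne\emptyset$. Each cube has at most $N=C\log m$ such predecessors. Let $\theta:=1/(4N)$ and define recursively
\[
q_Q:=\theta\pi_Q\Big/\prod_{Q'\prec Q}(1-q_{Q'}).
\]
By induction the denominator is at least $1-2\theta N=1/2$, so $q_Q\le2\theta\pi_Q$.

Independently across cubes, \emph{propose} $Q$ with probability $q_Q$, and draw an independent mark from the law of $u_Q$ given $u_Q\ne0$. \emph{Keep} a proposed cube if none of its predecessors is proposed. Let $\tilde\nu$ be the sum of the kept marks. Each $Q$ is kept with probability exactly $\theta\pi_Q$, and the kept cubes have disjoint dilates $5Q$. By additivity and \eqref{eq:cut},
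\begin{equation}\label{eq:tilde}
\beta:=|\E\Delta(\tilde\nu)|=\theta|\E\Delta(\chi\nu)|\ge c\,\omega/\log n,\qquad\norm{\E\tilde\nu}_2\le m^{-1/2}.
\end{equation}

Moreover, $\norm{h_0+\tilde\nu}_{\Lambda^s}\le L'$. Indeed, \eqref{eq:bump} applies directly unless $x$ and $y$ lie in the supports of two different kept marks. In that case $|x-y|$ is at least the side of either cube, and the first bound in \eqref{eq:bump} suffices. The same holds for the sum of any subfamily of the kept marks.

Because $\chi$ vanishes near the block boundaries, all marks of a given cube lie in one block, and the relation $\prec$ never links two blocks. The restrictions $\tilde\nu_B$ of $\tilde\nu$ to the blocks $B$ are therefore independent. They satisfy
\begin{equation}\label{eq:block}
\norm{\tilde\nu_B}_2^2\le b^d\bar r^{2s}\le C/m .
\end{equation}

\medskip\noindent\emph{Step 5: the covariance of $\tilde\nu$.}
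Let $d_Q$ be the change in $\tilde\nu$ when the proposal and the mark at $Q$ are redrawn. It vanishes outside an event of probability $2q_Q$. Only $Q$ and the cubes $Q''\succ Q$ are affected, and the latter are no larger than $Q$. So $d_Q$ is supported in $13Q$, and $|d_Q|\le2r^s$. The operator $\Gamma_Q:=\E[d_Q\otimes d_Q]$ thus has trace at most $C\theta\pi_Qr^{2s+d}$.

Let $\Sigma$ be the covariance operator of $\tilde\nu$. The Efron--Stein inequality, applied to each $\ip{g,\tilde\nu}$, gives $0\le\Sigma\le\sum_Q\Gamma_Q$ as operators. The Hilbert--Schmidt norm is monotone on nonnegative operators and is bounded by the trace. Among cubes of one side, the sets $13Q$ have bounded overlap. Hence, by \eqref{eq:piQ},
\begin{equation}\label{eq:HS}
\norm\Sigma_{\rm HS}\le C\sum_r\theta\,r^{2s+d}\Big(\sum_{Q\text{ of side }r}\pi_Q^2\Big)^{1/2}\le C\log m/m=o(1/n).
\end{equation}

\medskip\noindent\emph{Step 6: testing.}
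For a realization $u$ of $\tilde\nu$ or of some $\tilde\nu_B$, let $P_u$ have density
\[
1+u(X)\,D\,\frac{Y-\mu_0(X,1)}{\sigma^2(X)}
\]
with respect to $P_0$. This is positive for large $n$. It preserves $f_0$, $p_0$ and $\mu_0(\cdot,0)$, and it changes the CATE to $h_0+u$. So $P_u\in\cP(L')$. Put $I:=f_0p_0/\sigma^2\le C$. For any prior on $u$, the chi-square divergence of the mixture of the $P_u^{\otimes n}$ from $P_0^{\otimes n}$ is
\begin{equation}\label{eq:chi}
\E\Big(1+\int Iuu'\Big)^n-1\le\E\exp\Big(n\int Iuu'\Big)-1,
\end{equation}
where $u'$ is an independent copy of $u$.

Let $Z:=n\int I\tilde\nu\tilde\nu'=\sum_BZ_B$. The block terms $Z_B$ are independent and have nonnegative means, and $|Z_B|\le Cn/m$ by \eqref{eq:block}. By \eqref{eq:tilde} and \eqref{eq:HS},
\[
0\le\E Z\le Cn/m\to0,\qquad\sum_B\E Z_B^2\le\E Z^2\le Cn^2\big(\norm\Sigma_{\rm HS}+\norm{\E\tilde\nu}_2^2\big)^2\to0 .
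\]
Therefore $\E e^{2Z}\le\exp(2\E Z+4\sum_B\E Z_B^2)\to1$. Since $\E e^Z\ge1$, it follows that $\E(e^Z-1)^2\to0$.

We claim that some prior on $\{u:|\Delta(u)|\ge\beta/2\}$ makes \eqref{eq:chi} tend to zero. If some realization of some $\tilde\nu_B$ has $|\Delta(\tilde\nu_B)|\ge\beta$, take the point mass there and use \eqref{eq:block}. Otherwise, $\Delta(\tilde\nu)$ is a sum of independent terms bounded by $\beta$. With $v$ denoting its variance,
\[
\E\Delta(\tilde\nu)^4\le8(\beta^4+3v^2+4\beta^2v)\le24\big(\E\Delta(\tilde\nu)^2\big)^2 .
\]
The Paley--Zygmund inequality gives $\Pr(|\Delta(\tilde\nu)|\ge\beta/2)\ge c_0$ for a universal $c_0>0$. Condition the law of $\tilde\nu$ on this event. Then \eqref{eq:chi} is at most $c_0^{-2}\E|e^Z-1|\to0$. This proves the claim.

Under that mixture, an interval honest over $\cP(L')$ contains a point at distance at least $\beta/2$ from $\Phi(h_0)$ with probability at least $1-\alpha$. Under $P_0$ it does so with probability at least $1-\alpha-o(1)$, and it contains $\Phi(h_0)$ with probability at least $1-\alpha$. Hence $\E_{P_0}|\CI|\ge(1-2\alpha-o(1))\beta/2$. All bounds used only the listed constants, so \eqref{eq:tilde} completes the proof.
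\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Let $P_0\in\cP(L)$ be the true law, and put $e_i:=\hat h_i-h_0$ and $r_j:=2^{-j}$. We use the standard bound $\norm{h-\Pi_jh}_\infty\le Cr_j^t\norm h_{\Lambda^t}$ for $t\in\{s,2s\}$.

\medskip\noindent\emph{The first stage.}
On each cube of side $r_J$, use a Lebesgue-orthonormal polynomial basis. Its elements are bounded by $Cr_J^{-d/2}$. In each arm, the population Gram matrix has eigenvalues at least $K^{-2}$. Since $nr_J^d\asymp\log^2n$, Bernstein's inequality shows that the following event has probability $1-O(n^{-2})$: all sample Gram matrices have eigenvalues at least $K^{-2}/2$, and every cube holds at most $Cnr_J^d$ observations. Condition on covariates and treatments in this event.

Least squares reproduces polynomials, so the conditional bias of $\hat h_i$ is at most $Cr_J^s$ in sup norm. This is $o(n^{-1/2})$ because $s>d/2$. The centered part of $\ip{g,\hat h_i}$ is a weighted sum of independent bounded errors, with squared weights summing to at most $C\norm g_2^2/n$. Thus $e_1,e_2,e_3$ are conditionally independent and
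\begin{equation}\label{eq:first}
\E\ip{g,e_i}^2\le C\norm g_2^2/n\qquad\text{for all }g\in L^2 .
\end{equation}
Apply Hoeffding's inequality to the basis coefficients of $\Pi_je_1$. For a large enough $C_1$, it gives $h_0\in\hat\Theta$ with probability $1-O(n^{-2})$. Condition also on a first fold for which this holds. The excluded events contribute $O(n^{-2})$ to the noncoverage probability and to the expected length.

\medskip\noindent\emph{Part (a).}
The triple $(z,g,k)$ is now fixed. By the definition of $\hat\beta$,
\[
|\Phi(h_0)-z-\ip{g,h_0}|\le\hat\beta+T_k(h_0,h_0).
\]
Apart from the factor $\hat a_j^{\kappa-2}$, the $j$th term of $T_k(\hat h_2,\hat h_3)-T_k(h_0,h_0)$ is
\[
\big\langle\Psi_j\big(k\,\Psi_j(h_0-h^\circ)\big),\,e_2+e_3\big\rangle+\big\langle e_2,\Psi_j(k\,\Psi_je_3)\big\rangle .
\]
By \eqref{eq:first}, the first summand has second moment at most $C\hat a_j^2\norm k_2^2/n$. Applying \eqref{eq:first} twice, the second summand has second moment at most
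\[
\frac Cn\int k^2\,\E(\Psi_je_3)^2\le\frac{C2^{jd}}{n^2}\norm k_2^2 .
\]
So $T_k(\hat h_2,\hat h_3)-T_k(h_0,h_0)$ has root mean square at most $C\hat\tau\norm k_2$. By Chebyshev's inequality and a large enough $C_2$, each of the two intervals of the form \eqref{eq:CI} misses $\Phi(h_0)$ with conditional probability at most $\alpha/4$. This proves (a).

\medskip\noindent\emph{Part (c).}
Let $h\in\hat\Theta$ and $\nu:=h-h_0$. Choose $j\in[j_0,2j_0]$ with $r_j^s\asymp\delta_{n/\log n}$. Then
\begin{equation}\label{eq:band}
\norm\nu_\infty\le\norm{\Pi_j\nu}_\infty+Cr_j^s\le C\delta_{n/\log n}.
\end{equation}
Evaluating \eqref{eq:crit} at $z=\Phi(h_0)-\ip{g,h_0}$ and $k=0$ now proves (c).

\medskip\noindent\emph{Part (b).}
For $j>j_0$ we have $\norm{\Psi_j(h_0-h^\circ)}_\infty\le Cr_j^{2s}\le C(nr_j^d)^{-1/2}$. Hence
\[
\hat a_j\le C\min\Big\{r_j^s,\ \sqrt{\log n/(nr_j^d)}\Big\}.
\]
The first entry gives $\hat a_j^{\kappa-2}\le Cr_j^{d/2}$. Together with the second, it gives $\hat\tau\le C(\log n)^{3/2}/n$. The second entry also gives
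\[
T_k(h_0,h_0)\le C\norm k_2\sum_{j>j_0}\Big(\frac{\log n}{nr_j^d}\Big)^{d/(4s)}r_j^{4s}\le C\norm k_2\frac{\sqrt{\log n}}n ,
\]
since the terms decrease geometrically when $s>d/4$. The expected length of \eqref{eq:CI} is therefore at most $C$ times the value of \eqref{eq:crit}. It remains to exhibit one good triple.

For $h\in\hat\Theta$ and $\nu=h-h_0$, write
\[
\nu=\sum_j\Psi_j(h-h^\circ)+\Big\{\Pi_{j_0}\nu-\sum_j\Psi_j(h_0-h^\circ)+(\nu-\Pi_{2j_0}\nu)\Big\}.
\]
Each of $(nr_{j_0}^d)^{-1/2}$, $r_{j_0}^{2s}$ and $r_{2j_0}^s$ is of order $n^{-1/\kappa}$. So the term in braces is at most $Cn^{-1/\kappa}\sqrt{\log n}$ in absolute value. Since $\kappa<3$, H\"older's inequality gives
\[
|\nu|^\kappa\le C_3\log^2n\,\Big(\sum_j\hat a_j^{\kappa-2}\{\Psi_j(h-h^\circ)\}^2+\frac1n\Big).
\]
Let $(g_0,k_0)$ come from Lemma \ref{lem:dual} with $m=n/\log^4n$. By \eqref{eq:band}, that lemma applies to every such $\nu$. Take $g=g_0$, $k=C_3(\log n)^2k_0$ and $z=\Phi(h_0)-\ip{g_0,h_0}$. Then $\hat\beta\le C\omega_m(h_0;L')+\norm k_2/n$. So \eqref{eq:crit} is at most
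\[
C\big\{\omega_m(h_0;L')+\norm{g_0}_2/\sqrt m+\norm{k_0}_2/m\big\}\le C\omega_m(h_0;L').\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:2s}}]
For admissible $\nu$, Jensen's inequality gives $|\E\Delta(\nu)|\le\int\E|\nu|\le m^{-1/\kappa}$. Theorem \ref{thm:upper}(b), with radius $L'$ and $h^\circ=h_P$, gives the first bound.

For the second, let $X$ be uniform, $p_0=1/2$, $Y\in\{-1,1\}$ and $\mu_0(\cdot,0)=0$. Fix a small $\eta>0$ and an integer $N>2/\eta$. Choose a dyadic $r$ with $nr^{2t+d}\asymp n^{-\eta}$. Let $h=cr^t\sum_Q\xi_Q\psi_Q$, where the $\psi_Q$ are rescaled copies of one nonnegative smooth bump, supported inside the cubes of side $r$. If $|\xi_Q|\le1$ and $c$ is small, these laws belong to $\cP_t$.

Since $[\xi]_+$ is not a polynomial, there are two laws on $[-1,1]$ with equal moments of order less than $N$ and different means of $[\xi]_+$. Draw the $\xi_Q$ independently from one law or from the other. Then $W(h)/r^t$ converges in probability to two different constants.

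With probability tending to one, every cube holds at most $2nr^d$ observations. Given such a design, the outcomes in a cube have density $\prod_i(1+\xi_Qa_iY_i)$ with respect to fair signs, where $\sum a_i^2\le Cn^{-\eta}$. The coefficient of $\xi_Q^l$ in this product has $L^2$ norm at most $(\sum a_i^2)^{l/2}$. The two mixtures thus differ in total variation by $O(n^{-\eta N/2})$ in each cube, and by $o(1)$ overall.

As in Step 6 above, an honest interval has expected length at least $cr^t$ under the first mixture. The same then holds under some $P\in\cP_t$. Let $\eta\downarrow0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:W} and Theorem \ref{thm:V}(a),(b)}]
By Corollary \ref{cor:main}(a), it suffices to prove the claims for $\omega_m$ at an arbitrary fixed radius greater than $\norm{h_0}_{\Lambda^s}$.

\medskip\noindent\emph{Upper bounds.}
Let $\nu$ satisfy \eqref{eq:hard}. Let $r_-$ be the largest dyadic number with $mr_-^{2s}\le1$. At this side, $\pi\equiv1$ is feasible in both $S_1$ and $S_2$. Let $r_+$ be the smallest dyadic number with $r_+^s\ge\delta_m$. For a cube of side $r>r_-$, put $\iota_Q:=\ind\{\sup_Q|\nu|>(r/2)^s\}$. For a cube of side $r_-$, put $\iota_Q:=1$. Sorting points by the size of $|\nu|$ gives, for $a\in\{0,1\}$,
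\[
\int|\nu|^a\ind\{|h_0|\le|\nu|\}w\le\sum_{r_-\le r\le r_+}r^{sa}\sum_{Q\text{ of side }r}\iota_Qv_Q .
\]
For $r>r_-$, Lemma \ref{lem:scale} gives $\iota_Q\le Cr^{-sq-d}\int_Q|\nu|^q$ for $q=2$ and $q=\kappa$. If $\nu$ is admissible, the case $q=\kappa$ yields $\{\sum_Q(\E\iota_Q)^2\}^{1/2}\le C/(mr^{2s+d})$. Hence
\[
\E\int\ind\{|h_0|\le|\nu|\}w\le CB_{cm}\log m,\qquad\E\int|\nu|\ind\{|h_0|\le|\nu|\}w\le CG_{cm}\log m .
\]
For $V$, the first integral bounds $|\Delta(\nu)|$. For $W$, the second bounds $|\Delta(\nu)-\ip{\ind\{h_0>0\}f,\nu}|$, and the linear term has expectation at most $m^{-1/2}\norm{\ind\{h_0>0\}f}_2$ in absolute value. This proves the upper bounds. The case $q=2$ shows in the same way that, for $V$ and for deterministic $\nu$ satisfying \eqref{eq:hard},
\begin{equation}\label{eq:upA}
\norm\nu_2\le m^{-1/2}\quad\Longrightarrow\quad|\Delta(\nu)|\le CA_{cm}\log m .
\end{equation}

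\medskip\noindent\emph{Lower bounds.}
Let $r\le(C_0m)^{-1/(2s+d)}$ be dyadic, and let $\pi$ be feasible in $S_2(r,C_0m)$. Select each cube independently with probability $\pi_Q$, and let $E$ be the union of the selected cubes. Mollify the indicator of the $Ar$-neighborhood of $E$ at scale $Ar$, and multiply by $2r^s$. The resulting function $u$ satisfies $0\le u\le2r^s$, equals $2r^s$ on $E$, and vanishes beyond distance $2Ar$ from $E$. Its H\"older norm is at most $CA^{-s}$, so $h_0\pm u$ lie in the ball for a large fixed $A$. Also
\[
\norm{\E u^\kappa}_2\le Cr^{2s+d}\Big(\sum\pi_Q^2\Big)^{1/2},\qquad\norm{\E u}_2^2\le Cr^{2s+d}\sum\pi_Q .
\]
Take $C_0$ large. Then $\xi u$ is admissible for every independent $\xi$ with mean zero and finitely many values in $[-1,1]$. If $\pi$ is feasible in $S_1(r,C_0m)$, then $u$ and $-u$ are themselves admissible. The constants $\pm m^{-1/2}$ are admissible as well.

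For $W$, we have $\Delta(u)+\Delta(-u)=\int[u-|h_0|]_+f\ge r^s\sum_{Q\subset E}v_Q$. A fair sign $\xi$ gives $\omega_m\ge G_{C_0m}/2$. The constant $m^{-1/2}$ gives $\omega_m\ge m^{-1/2}\int\ind\{h_0>0\}f$. This proves Theorem \ref{thm:W}.

For $V$, define
\[
N(u):=\Delta(u)-\Delta(-u)=\int\ind\{-u\le h_0<u\}w,\qquad\text{so that}\quad\E N(u)\ge\sum\pi_Qv_Q .
\]
Using $u$ and $-u$ gives $\omega_m\ge A_{C_0m}/2$, which proves (a).

If $h_0\ge0$, then $\Delta(u)=0$. If $h_0\le0$ and $\int\ind\{h_0=0\}w=0$, then $\Delta(-u)=0$. In both cases a fair sign gives $\omega_m\ge B_{C_0m}/2$. If $\int\ind\{h_0=0\}w>0$, the constant $-m^{-1/2}$ gives $\omega_m\ge c$, while $B_m$ is bounded. This proves (b).

We record one more consequence. For $t\in(0,1]$, let $\xi$ take the values $1$ and $-t$ with mean zero. Comparing $\xi u$ with $-\xi u$ gives
\begin{equation}\label{eq:hom}
\E N(tu)\le t\,\E N(u)+4\omega_m .
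\end{equation}
\end{proof}

The following lemma is the classical expansion of sublevel-set integrals. We include a proof because we need the remainder to be uniform in the test function.

\begin{lem}\label{lem:analytic}
Let $h_0$ be real analytic near $\cX$ and change sign on $\cX$, and let $w$ be $C^\infty$ and positive. There are $\lambda\in(0,1]$ and $\epsilon\in(0,1)$, depending only on $h_0$, such that for small $t>0$,
\[
\int_\cX\ind\{0<\pm h_0\le t\}\psi w=t^\lambda P^\pm_\psi(\log(1/t))+O\big(t^{\lambda+\epsilon}\norm\psi_{C^d}\big),
\]
where $P_\psi^\pm$ are polynomials of degree less than $d$. Moreover, $\int_\cX\ind\{|h_0|\le t\}w\ge ct^\lambda$.
\end{lem}

\begin{proof}
We use Hironaka's theorem in its simultaneous form (Atiyah, 1970; Watanabe, 2009, Chapter 2). Locally, for finitely many nonzero analytic functions, there is a proper analytic map, which is an isomorphism off a null set, such that each function and the Jacobian become a monomial times a nonvanishing factor in suitable coordinates around each point.

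Apply this to $h_0$, $x_l$ and $1-x_l$. Take a finite partition of unity, split each chart into orthants, and discard the orthants mapped outside $\cX$. Absorb the nonvanishing factor of $h_0$ into a coordinate. For small $t$, the integral becomes a finite sum of terms
\[
\int_{[0,1]^d}\ind\{cy^a\le t\}\,y^b\,\varrho(y)\,dy ,
\]
where $a\ne0$ and $b$ are multi-indices and $\norm\varrho_{C^d}\le C\norm\psi_{C^d}$. When $\psi\equiv1$, we have $\varrho\ge0$ and $\varrho(0)>0$. Let $\lambda$ be the minimum of $(b_l+1)/a_l$ over both signs, all terms and all coordinates. A term attaining this minimum gives the lower bound $ct^\lambda$.

Fix a term, and let $S$ be the possibly empty set of coordinates that attain $\lambda$. Taylor's formula in each coordinate of $S$ gives $\varrho=\sum_{T\subset S}\varrho_T\prod_{l\in S\setminus T}y_l$, where $\varrho_T$ does not depend on $(y_l)_{l\in T}$ and $|\varrho_T|\le\norm\varrho_{C^d}$. Put
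\[
J_T(\tau):=\int_{[0,1]^T}\ind\Big\{\prod_{l\in T}y_l^{a_l}\le\tau\Big\}\prod_{l\in T}y_l^{b_l}\,dy_l .
\]
Substitute $y_l^{a_l}=e^{-z_l}$. For $\tau<1$, this shows that $J_T(\tau)$ equals $\tau^\lambda$ times a polynomial in $\log(1/\tau)$ of degree $|T|-1$, which is zero if $T$ is empty. The same formula therefore holds for all $\tau>0$ with error at most $C\tau^{\lambda+\epsilon}$. Insert $\tau=t/(c\prod_{l\notin T}y_l^{a_l})$ and integrate over the other coordinates. These integrals converge for small $\epsilon$, because $b_l+\ind\{l\in S\}-a_l(\lambda+\epsilon)>-1$. This gives the expansion.

Finally, $h_0$ is Lipschitz and crosses zero on every segment in an open family of parallel segments. So $\mathrm{Leb}\{|h_0|\le t\}\ge ct$, and $\lambda\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:V}(c),(d)}]
Put $\epsilon':=\epsilon/(2d+1)$ and $s_0:=(1+d/2)/\epsilon'$. Let $\sigma_m:=\delta_m^{\epsilon'}$ and $\eta_m:=\delta_m^{1+\epsilon'-1/s}$. For $s>s_0$ we have $\eta_m=m^{-1/2-c}$ with $c>0$.

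Take a smooth nonnegative partition of unity $(\psi_l)$ on $\cX$, with $O(\sigma_m^{-d})$ members, supports of diameter at most $\sigma_m$, and $\norm{\psi_l}_{C^d}\le C\sigma_m^{-d}$. By Lemma \ref{lem:scale}, a function satisfying \eqref{eq:hard} has gradient at most $C\delta_m^{1-1/s}$. It therefore oscillates by at most $C\eta_m$ on each support. For levels $t\le\delta_m$, the remainders in Lemma \ref{lem:analytic} sum over $l$ to at most $C\sigma_m^{-2d}\delta_m^{\lambda+\epsilon}\le C\eta_m^\lambda$. All level sets of $h_0$ are null.

\medskip\noindent\emph{Part (d).}
Differentiability forces $\lambda=1$, and forces $P_\psi^+$ and $P_\psi^-$ to be the same constant. Call this constant $c_l$ when $\psi=\psi_l$. Then $c_l\ge0$ and $\sum c_l\le C$. Pick $x_l$ in the support of $\psi_l$. Bounding $\nu$ by its minimum and its maximum on each support gives
\[
\Big|\Delta(\nu)-\sum_lc_l\,\nu(x_l)\Big|\le C\eta_m\qquad\text{for every $\nu$ satisfying \eqref{eq:hard}}.
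\]
Apply this to the realizations of an admissible $\nu$ and to their mean. By \eqref{eq:upA},
\[
|\E\Delta(\nu)|\le|\Delta(\E\nu)|+C\eta_m\le CA_{cm}\log m+C\eta_m .
\]
Taking $r=r_-$ and $\pi\equiv1$ shows that $A_m\ge cm^{-1/2}$. So the last term is negligible.

\medskip\noindent\emph{Part (c).}
Let $N_l(t):=\int\ind\{|h_0|\le t\}\psi_lw$, and fix $\theta\in(0,1/2]$. The $d$th finite difference of a polynomial of degree less than $d$ vanishes. Lemma \ref{lem:analytic} thus gives
\[
N_l(t)\le2^d\sum_{i=1}^d\theta^{-i\lambda}N_l(\theta^it)+Ct^{\lambda+\epsilon}\sigma_m^{-d}.
\]
Let $u$ be the random function from the preceding proof, and let $t_l$ be its maximum on the support of $\psi_l$. Either $t_l\le2u$ throughout that support, or $t_l\le C\eta_m$. The indices of the second kind contribute at most $C\eta_m^\lambda\log^dm$ to $N(u)$. For the others, use the last display at $t=t_l$. Summing over $l$,
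\[
N(u)\le2^d\sum_{i=1}^d\theta^{-i\lambda}N(2\theta^iu)+Cm^{-\lambda/2}.
\]
Take expectations and apply \eqref{eq:hom}. Since $\lambda<1$, we can fix $\theta$ with $2^{d+1}\sum_i\theta^{i(1-\lambda)}\le1/2$. This gives $\E N(u)\le C\omega_m+Cm^{-\lambda/2}$. The constants $\pm m^{-1/2}$ show that $\omega_m\ge cm^{-\lambda/2}$. Hence $B_{C_0m}\le C\omega_m$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:hom}}]
Write $y\in\R^e$ for the first $e$ centered coordinates, and call $\{y=0\}$ the axis. Let $F(\tau)$ be the surface measure of $\{|H|\le\tau\}$ on the unit sphere. By Euler's identity, zero is a regular value of $H$ on the sphere. Hence $F(\tau)=c_H\tau+O(\tau^2)$, where $c_H>0$ exactly when $H$ has a nonzero root. In polar coordinates,
\[
M(\varrho,t):=\mathrm{Leb}\{y:|y|\le\varrho,\ |H(y)|\le t\}=\int_0^\varrho z^{e-1}F(t/z^p)\,dz .
\]
For $t\le2\varrho^p$, this gives
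\begin{equation}\label{eq:M}
M(\varrho,t)\ \begin{cases}\asymp t^{e/p}&\text{if }e<p,\\ =(c_H/p)\,t\log(\varrho^p/t)+O(t)&\text{if }e=p,\\ \asymp t\varrho^{e-p}&\text{if }e>p\text{ and }c_H>0.\end{cases}
\end{equation}
A cube of side $r$ within distance $Cr$ of the axis has $v_Q\le Cr^{d-e}M(Cr,r^s)$. Consider next a cube at distance $\varrho\ge Cr$ that meets $\{|h_0|\le r^s\}$. Since $r^s\le r^p$, some partial derivative of $H$ is of order $\varrho^{p-1}$ throughout the cube. Hence $v_Q\le Cr^{s+d-1}\varrho^{1-p}$.

\medskip\noindent\emph{Part (a).}
We have $s-p+e\ge se/p$. So these bounds give
\begin{equation}\label{eq:masses}
\sum_Qv_Q\le Cr^{se/p}\log(1/r),\qquad\max_Qv_Q\le Cr^{se/p+d-e}\log(1/r).
\end{equation}
By the Cauchy--Schwarz inequality,
\[
S_2(r,m)\le Cr^{se/p}\log(1/r)\min\big\{1,\ m^{-1}r^{-(4s+d+e)/2}\big\}.
\]
The right side is largest at $r\asymp m^{-2/(4s+d+e)}$. Theorem \ref{thm:V}(a) gives the upper bound.

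For the lower bound, take $r=cm^{-2/(4s+d+e)}$ dyadic, and put $\pi_Q=1$ on the $O(r^{e-d})$ cubes that touch the axis. This is feasible in $S_2(r,C_0m)$ for small $c$. If $e=p$ and $c_H=0$, then $H$ does not change sign and $\sum\pi_Qv_Q\asymp r^s$, so Theorem \ref{thm:V}(b) applies.

In the other cases we use \eqref{eq:hom}. The function $u$ is now deterministic. It equals $2r^s$ for $|y|\le r$ and vanishes for $|y|\ge Cr$. If $e<p$, then \eqref{eq:M} gives $N(tu)\asymp(tr^s)^{e/p}$, with constants that do not depend on $t\in(0,1]$. If $e=p$ and $c_H>0$, then \eqref{eq:M} and the smoothness of $w$ give, for fixed $t$ and small $r$,
\[
N(tu)=c'\,t\,r^s\log(r^{p-s}/t)+O(tr^s),
\]
where $c'>0$ and the implied constant do not depend on $t$. In both cases a small fixed $t$ gives $4\omega_m\ge N(tu)-tN(u)\ge cr^{se/p}$.

\medskip\noindent\emph{Part (b).}
Away from the axis, the zero set is regular and meets the boundary of $\cX$ in a set of surface measure zero. There the coarea formula gives the differentiability required in Theorem \ref{thm:V}(d). By \eqref{eq:M}, the tube $\{|y|\le\varrho\}$ contributes $O(\varrho^{e-p})$ to the difference quotients. Letting $\varrho\downarrow0$ verifies the condition, so $\cL_n\simeq A_n$.

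Group the cubes by their dyadic distance $\varrho\in[r,C]$ from the axis, counting those that touch it at $\varrho=r$. The group at $\varrho$ contributes to $S_1(r,m)$ at most
\[
C\min\big\{r^s\varrho^{e-p},\ m^{-1}r^{-s-1}\varrho^{1-p}\big\}.
\]
Let $\varrho_*:=m^{-1/(2s+e)}$. By the first entry, the groups with $\varrho\le\varrho_*$ contribute $O(\varrho_*^{s+e-p})$ in total. For each of the $O(\log m)$ other groups, a weighted geometric mean of the two entries gives the bound
\[
Cm^{-\frac s{2s+1}}\varrho^{\,e-p-\frac{s(e-1)}{2s+1}}.
\]
This is monotone in $\varrho$. It is of order $\varrho_*^{s+e-p}$ at $\varrho=\varrho_*$, and of order $m^{-s/(2s+1)}$ at $\varrho\asymp1$.

Both orders are attained. For the first, select the cubes that touch the axis, with $r\asymp\varrho_*$. For the second, select the $O(r^{1-d})$ cubes that meet $\{|h_0|\le r^s\}$ near a regular interior zero, with $r\asymp m^{-1/(2s+1)}$.
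\end{proof}

\end{document}
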